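\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the CFMA Rates for Gaussian MIMO Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compute-forward multiple access (CFMA), a receiver obtains the users' messages from integer combinations of their lattice codewords. Zhang, Evans and Zhu found a rate pair that CFMA achieves on the two-user Gaussian multiple-input multiple-output (MIMO) multiple access channel (MAC) with fixed, known channel matrices and shared dithers. We give a short proof of their theorem that includes the construction of the lattices. One random vector generates the whole lattice chain, one inverse covariance matrix gives both rate formulas, and one divergence inequality reduces the error analysis to Gaussian noise. No covering-good lattices or other lattice existence theorems are needed. The proof shows that the error probability vanishes, but gives no error exponent.
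\end{abstract}

\section{Introduction}\label{sec_intro}
When several transmitters share a wireless channel, the receiver hears a noisy sum of their signals. Compute-and-forward \cite{Nazer11} makes use of this sum. If the codewords lie in a lattice, so do their integer combinations, and a single-user lattice decoder can recover one of them. Compute-forward multiple access (CFMA), due to Zhu and Gastpar \cite{Zhu17}, decodes such combinations in succession until they determine all the messages.

Zhang, Evans and Zhu \cite[Theorem~1]{Zhang23} established the CFMA rates for two users with multiple antennas, and studied the scheme further in \cite{Zhang24}. The difficulty is that the effective noise is colored and non-Gaussian, and depends on the shaping lattices. Following \cite{Gamal04}, the proof in \cite{Zhang23} takes shaping lattices that are good for covering \cite{Erez05}, bounds the dither density by a Gaussian density \cite[Lemma~11]{Erez04}, passes to a noisier channel, and applies Loeliger's averaging theorem \cite{Loeliger97}. It then optimizes three equalization matrices and simplifies the resulting determinants.

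The closest earlier simplification is that of Ordentlich and Erez \cite{Ordentlich16}. They construct nested chains from linear codes and show that quantization goodness can replace covering goodness. Their results treat scalar mixtures of dithers and noise, and measure the noise by its power. The MIMO rates involve matrix mixtures and the determinant of the noise covariance. Section~\ref{sec_case} shows that the difference in rate can be arbitrarily large.

This paper proves the MIMO theorem from textbook facts about Gaussian vectors and entropy \cite{Cover06}. The main step is to compare the whole system with one that has Gaussian inputs. At block length $n$, the divergence between the two systems is $o(n)$, so an event that is exponentially unlikely in the Gaussian system has vanishing probability in the true one. The lattices therefore only have to withstand Gaussian noise, and a single counting estimate supplies them.

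The ingredients have earlier sources. Averaging over one random basis vector goes back to Rogers' proof of the Minkowski--Hlawka theorem \cite{Rogers47}; we take multiples of that vector to obtain a chain. The decoding bound is the argument of \cite{Loeliger97,Gamal04}. The use of Jensen's inequality to control a Voronoi region by a first moment is due to Ordentlich \cite{Ordentlich25}. Zamir and Feder \cite{Zamir96} observed that the dither of a good quantizer is close to Gaussian in divergence. Reading successive computation rates from an estimation error covariance follows \cite{Ordentlich13}. Our contribution is to combine these ideas with a change of measure into a short and complete proof.

\section{System Model}\label{sec_model}
We use the model of \cite{Zhang23}. Two users with $t$ antennas each transmit to a receiver with $r$ antennas. The channel matrices $\mb H_1,\mb H_2\in\mathbb R^{r\times t}$ are fixed and known to everyone. For block length $n$, put $N=tn$ and write $\bar{\mb A}=\mb I_n\otimes\mb A$ for any matrix $\mb A$. Stacking the $n$ channel uses gives
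\begin{equation}\label{eq_channel}
 \mb y=\bar{\mb H}_1\mb x_1+\bar{\mb H}_2\mb x_2+\mb z,
 \qquad \mb z\sim\mathcal N(\mb 0,\mb I_{rn}).
\end{equation}
For a random vector $\mb v\in\mathbb R^N$ with consecutive blocks $\mb v_1,\dots,\mb v_n\in\mathbb R^t$, let
\[
 \mb K(\mb v)=\frac1n\sum_{i=1}^n\E[\mb v_i\mb v_i^T].
\]
User $l$ must satisfy $\mb K(\mb x_l)\preceq\mb K_l$, where $\mb K_l\succeq\mb 0$ is given and has trace at most $P$. We fix a $t\times t$ matrix $\mb B_l$ with $\mb B_l\mb B_l^T=\mb K_l$, such as a Cholesky factor. Logarithms are natural, and $|\mb A|$ is the determinant of $\mb A$.

\section{Coding scheme}\label{sec_coding}
We first recall the scheme of \cite{Zhu17,Zhang23}. Fix nonzero reals $\beta_1,\beta_2$ and linearly independent $\mb a,\mb b\in\mathbb Z^2$, and put $\tilde a_l=a_l\beta_l$ and $\tilde b_l=b_l\beta_l$. User $l$ has lattices $\Lambda_l^C\subseteq\Lambda_l^F\subset\mathbb R^N$ and the codebook $\Lambda_l^F\cap\mathcal V_l^C$, where $\mathcal V_l^C$ is the Voronoi region of $\Lambda_l^C$. Ties are broken so that a Voronoi region contains one shortest vector of each coset. The rate is $\frac1n\log[\Lambda_l^F:\Lambda_l^C]$. The codeword $\mb t_l$ is sent as
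\begin{equation}\label{eq_encoder}
 \mb x_l=\bar{\mb B}_l\mb c_l,\qquad
 \mb c_l=[\mb t_l/\beta_l+\mb d_l]\bmod \Lambda_l^C/\beta_l .
\end{equation}
The dithers $\mb d_l$ are independent, uniform on $\mathcal V_l^C/\beta_l$, and known to the receiver. Translation modulo a lattice preserves the uniform law. Hence, for every message pair, the $\mb c_l$ are also independent and uniform on $\mathcal V_l^C/\beta_l$.

Let
\begin{equation}\label{eq_ttilde}
 \tilde{\mb t}_l=\beta_l(\mb c_l-\mb d_l)\in\mb t_l+\Lambda_l^C .
\end{equation}
The receiver finds $\sum_l a_l\tilde{\mb t}_l$ by linear equalization and lattice decoding. It then finds $\sum_l b_l\tilde{\mb t}_l$ in the same way, with the first sum as side information. Finally, it solves for $\tilde{\mb t}_l$ and reduces modulo $\Lambda_l^C$ to get $\mb t_l$.

The lattice decoder returns the nearest point of a lattice $\Lambda$ in a norm $\|\mb w\|_{\Sig}^2=\mb w^T\bar{\Sig}^{-1}\mb w$, where $\Sig\succ\mb 0$ is $t\times t$. Whichever lattice point was sent, it succeeds if the noise lies outside
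\[
 \mathcal F(\Lambda,\Sig)=\bigcup_{\blam\in\Lambda\setminus\{\mb 0\}}
 \{\mb w:\|\mb w+\blam\|_{\Sig}\le\|\mb w\|_{\Sig}\}.
\]

The second moment of a lattice is $\E\|\mb v\|^2/N$, where $\mb v$ is uniform on its Voronoi region. We call $(R_1,R_2)$ \emph{achievable with CFMA} if for each $\epsilon>0$ there is a sequence of these codes with two properties. First, for large $n$ they meet the covariance constraints, their rates are at least $R_l-\epsilon$, and the second moment of $\Lambda_l^C$ is within $\epsilon$ of $\beta_l^2$. Second, the probability that either sum is decoded wrongly tends to zero, uniformly over the messages.

In \cite{Zhang23} the second moment is written as exactly $\beta_l^2$. We use the slack to meet the covariance constraint exactly. It can equally be placed in the parameters, since replacing $(\beta_l,\mb B_l,\mb d_l)$ by $(\kappa\beta_l,\kappa\mb B_l,\mb d_l/\kappa)$ leaves $\mb x_l$ unchanged.

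We now construct the lattices. Independently for each $n\geq2$, draw $\btheta$ uniformly from $[0,N)^{N-1}$. For $s>0$, let $k_s$ be the least of $1,2,4,\dots$ with $k_sN^{-N}\ge(2\pi es)^{N/2}$, and set
\begin{equation}\label{eq_chain}
 \Lambda_s=\left(N\mathbb Z^{N-1}\times\{0\}\right)
 +\mathbb Z\,k_s\left(\btheta,\,N^{1-2N}\right).
\end{equation}
If $s\ge s'$, then $k_{s'}$ divides $k_s$, so $\Lambda_s\subseteq\Lambda_{s'}$. The cell volume of $\Lambda_s$ is $V_s=k_sN^{-N}$. For fixed $s$ and large $n$,
\begin{equation}\label{eq_volume}
 (2\pi es)^{N/2}\le V_s\le 2(2\pi es)^{N/2}.
\end{equation}

\begin{lem}\label{lem_lattice}
Fix $s>0$ and a $t\times t$ matrix $\Sig\succ\mb 0$ with $|\Sig|<s^t$. With probability one, the sequence of lattices $\Lambda_s$ has the following properties.
\begin{enumerate}
\item For $\mb w\sim\mathcal N(\mb 0,\bar{\Sig})$, some $\gamma>0$ and all large $n$, we have $\Pr(\mb w\in\mathcal F(\Lambda_s,\Sig))\le e^{-\gamma n}$.
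\item For $\mb v$ uniform on the Voronoi region $\mathcal V$ of $\Lambda_s$, we have $\mb K(\mb v)\to s\mb I_t$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\mathcal S$ be a nonrandom ellipsoid of diameter at most $N/2$. For $\mb x\in\mathcal S$, let $m(\mb x)$ count the nonzero $\blam\in\Lambda_s$ with $\mb x+\blam\in\mathcal S$. Both parts follow from the estimate
\begin{equation}\label{eq_count}
 \E_{\btheta}\,m(\mb x)\le \Vol(\mathcal S)/V_s+2^{1-N}.
\end{equation}
To prove it, split $\Lambda_s$ into layers with last coordinate $jh$, where $j\in\mathbb Z$ and $h=V_sN^{1-N}$. Layer $0$ contributes nothing, since its nonzero vectors have length at least $N$. Layer $j\ne0$ is the grid $N\mathbb Z^{N-1}$ shifted by $jk_s\btheta$, which is uniform modulo the grid. Its mean contribution is therefore $N^{1-N}A(jh)$, where $A(u)$ is the $(N-1)$-dimensional volume of the section of $\mathcal S-\mb x$ at height $u$. The function $A$ is unimodal, so $\sum_jA(jh)\le\Vol(\mathcal S)/h+\max A$. Since $\max A\le(N/2)^{N-1}$, this gives (\ref{eq_count}).

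The two ellipsoids used below have diameter $O(\sqrt N)$, so (\ref{eq_count}) applies for large $n$. We also use that a ball of radius $\sqrt N$ has volume $(2\pi e)^{N/2}e^{o(N)}$, by Stirling's formula.

For 1), choose $\rho>1$ with $\rho^t|\Sig|<s^t$ and take $\mathcal S=\{\mb x:\|\mb x\|_{\Sig}^2\le\rho N\}$. If $\mb w\in\mathcal F(\Lambda_s,\Sig)$, then either $\mb w\notin\mathcal S$ or $m(\mb w)\ge1$. By (\ref{eq_count}), the probability of this, averaged over $\btheta$, is at most
\[
 \Pr(\chi_N^2>\rho N)+\left(\rho^t|\Sig|/s^t\right)^{n/2}e^{o(n)}+2^{1-N}.
\]
Each term decays exponentially, so the sum is eventually below $e^{-2\gamma n}$ for some $\gamma>0$. Markov's inequality and the Borel--Cantelli lemma give 1).

For 2), take $\mathcal S$ to be the centered ball of volume $N^6V_s$. Its squared radius is $N(s+o(1))$. A coset of $\Lambda_s$ meets $\mathcal S$ exactly when its representative in $\mathcal V$ lies in $\mathcal S$, and the coset of $\mb x\in\mathcal S$ has $1+m(\mb x)$ points in $\mathcal S$. By Jensen's inequality and (\ref{eq_count}),
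\[
 \E_{\btheta}\Vol(\mathcal V\cap\mathcal S)
 =\E_{\btheta}\int_{\mathcal S}\frac{d\mb x}{1+m(\mb x)}
 \ge\frac{N^6V_s}{N^6+2}.
\]
Thus the fraction of $\mathcal V$ outside $\mathcal S$ has mean at most $2N^{-6}$. By Markov and Borel--Cantelli again, it is almost surely at most $N^{-4}$ for large $n$. Every point of $\mathcal V$ has squared norm at most $N^3$: round to the nearest layer, using $h\le N$, and then to the grid in that layer. Hence
\[
 \operatorname{tr}\mb K(\mb v)=\frac{\E\|\mb v\|^2}{n}
 \le\frac{N(s+o(1))+N^{-1}}{n}=ts+o(1).
\]
On the other hand, $\mb v$ has differential entropy $\log V_s$. The Gaussian maximum entropy bound gives $\log V_s\le\frac n2\log|2\pi e\mb K(\mb v)|$, so $|\mb K(\mb v)|\ge s^t$. The eigenvalues $\kappa_i$ of $\mb K(\mb v)/s$ therefore satisfy $\sum_i(\kappa_i-1-\log\kappa_i)\le o(1)$, which forces each $\kappa_i\to1$.
\end{IEEEproof}

In particular, $\Lambda_s$ is almost surely good for quantization: its second moment divided by $V_s^{2/N}$ tends to $1/(2\pi e)$. It is also almost surely good for AWGN coding, in the sense that the decoding error vanishes in white Gaussian noise of any variance below $s$. This follows from 1) with $\Sig=\sigma^2\mb I_t$ for all rational $\sigma^2<s$, since the error increases with $\sigma^2$.

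\section{Achievable Rates}\label{sec_rate}
Write
\begin{align*}
 C&=\left|\mb I_r+\mb H_1\mb K_1\mb H_1^T+\mb H_2\mb K_2\mb H_2^T\right|,\\
 \Delta&=\tilde a_1\tilde b_2-\tilde a_2\tilde b_1,\\
 \mb D&=\tilde a_1\mb H_2\mb B_2-\tilde a_2\mb H_1\mb B_1,\\
 \mb M&=(\tilde a_1^2+\tilde a_2^2)\mb I_t+\mb D^T\mb D.
\end{align*}

\begin{thm}[{\cite[Theorem~1]{Zhang23}}]\label{thm_main}
Consider the channel (\ref{eq_channel}) with any $\mb H_1,\mb H_2$ and any $\mb K_1,\mb K_2\succeq\mb 0$. Let $\mb a,\mb b\in\mathbb Z^2$ be linearly independent, and let $\bbeta\in\mathbb R^2$ be such that
\begin{align}
 r_l(\mb a,\bbeta)&=\frac12\log\frac{\beta_l^{2t}C}{|\mb M|},\label{eq_r1}\\
 r_l(\mb b|\mb a,\bbeta)&=\frac12\log\frac{\beta_l^{2t}|\mb M|}{\Delta^{2t}}\label{eq_r2}
\end{align}
are defined (so $\beta_1\beta_2\ne0$) and nonnegative for $l=1,2$. Then CFMA achieves the pair
\begin{equation}\label{eq_R}
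 R_l=\begin{cases}
 r_l(\mb a,\bbeta),& b_l=0,\\
 r_l(\mb b|\mb a,\bbeta),& a_l=0,\\
 \min\{r_l(\mb a,\bbeta),r_l(\mb b|\mb a,\bbeta)\},&\text{otherwise.}
 \end{cases}
\end{equation}
\end{thm}

\begin{IEEEproof}
\emph{Equalizers.} Consider first a single channel use with independent standard Gaussian vectors $c_1,c_2\in\mathbb R^t$ and $z\in\mathbb R^r$. Let $c=(c_1,c_2)$, $\mb G=(\mb H_1\mb B_1\;\;\mb H_2\mb B_2)$, and
\[
 y=\mb Gc+z,\quad u_1=\sum_l\tilde a_lc_l,\quad u_2=\sum_l\tilde b_lc_l .
\]
Define $\mb W,\mb F,\mb L$ by $\E[u_1|y]=\mb Wy$ and $\E[u_2|y,u_1]=\mb Fy+\mb Lu_1$. Let $\Sig_1,\Sig_2$ be the covariances of the errors
\begin{equation}\label{eq_errors}
 e_1=\mb Wy-u_1,\qquad e_2=\mb Fy+\mb Lu_1-u_2 .
\end{equation}
Given $y$, the vector $c$ has inverse covariance $\mb J=\mb I_{2t}+\mb G^T\mb G$, and $|\mb J|=|\mb I_r+\mb G\mb G^T|=C$. For $u=(u_1,u_2)$ we have $c=\mb Tu$, where
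\[
 \mb T=\frac1\Delta
 \begin{pmatrix}\tilde b_2&-\tilde a_2\\-\tilde b_1&\tilde a_1\end{pmatrix}
 \otimes\mb I_t .
\]
So $u$ has inverse covariance $\mb T^T\mb J\mb T$ given $y$. This matrix has lower right block $\mb M/\Delta^2$ and determinant $C/\Delta^{2t}$. By Gaussian conditioning, the block equals $\Sig_2^{-1}$ and the determinant equals $1/(|\Sig_1||\Sig_2|)$. Therefore
\begin{equation}\label{eq_dets}
 |\Sig_1|=|\mb M|/C,\qquad|\Sig_2|=\Delta^{2t}/|\mb M| ,
\end{equation}
and (\ref{eq_r1}), (\ref{eq_r2}) are $\frac12\log(\beta_l^{2t}/|\Sig_j|)$ for $j=1,2$.

\emph{Codebooks.} Fix $\tau\in(0,1)$ and put $s_j=|\Sig_j|^{1/t}/\tau$. Let $\Sig_j'$ be the covariance of $e_j$ when the covariance of $c$ is lowered to $\tau\mb I_{2t}$, with $\mb W,\mb F,\mb L$ unchanged. Then $\tau\Sig_j\preceq\Sig_j'\preceq\Sig_j$, so $\Sig_j'\succ\mb 0$ and $|\Sig_j'|<s_j^t$. Fix a realization of the lattices (\ref{eq_chain}) for which part 1) of Lemma~\ref{lem_lattice} holds for both pairs $(s_j,\Sig_j')$ and part 2) holds for both values $s=\tau\beta_l^2$.

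Let $f_l$ be the largest $s_j$ over the sums $j$ in which user $l$ has a nonzero coefficient. There is such a sum because $\mb a,\mb b$ are independent, and $R_l=\frac t2\log(\beta_l^2/(\tau f_l))$. Take
\[
 \Lambda_l^C=\Lambda_{\tau\beta_l^2},\qquad
 \Lambda_l^F=\Lambda_{\min\{f_l,\,\tau\beta_l^2\}} .
\]
By (\ref{eq_volume}), the rate of user $l$ tends to $\max\{R_l+t\log\tau,0\}$. By part 2), $\mb K(\mb c_l)\to\tau\mb I_t$. Hence the second moment of $\Lambda_l^C$ tends to $\tau\beta_l^2$, and $\mb K(\mb x_l)=\mb B_l\mb K(\mb c_l)\mb B_l^T\preceq\mb K_l$ for large $n$.

If $f_l<\tau\beta_l^2$, then $\tilde{\mb t}_l\in\Lambda_{f_l}$. Otherwise the codebook is $\{\mb 0\}$, so $\mb c_l=\mb d_l$ and $\tilde{\mb t}_l=\mb 0$. By nesting, the $j$th sum thus lies in $\Lambda_{s_j}$.

\emph{Decoding.} Define $\mb u_j,\mb e_j\in\mathbb R^N$ by applying the linear formulas for $u_j,e_j$ to $(\mb c_1,\mb c_2,\mb z)$ at each channel use. By (\ref{eq_ttilde}) and (\ref{eq_errors}),
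\begin{align}
 \bar{\mb W}\mb y-\sum_l\tilde a_l\mb d_l
 &=\sum_la_l\tilde{\mb t}_l+\mb e_1,\label{eq_y1}\\
 \bar{\mb F}\mb y+\bar{\mb L}\mb u_1-\sum_l\tilde b_l\mb d_l
 &=\sum_lb_l\tilde{\mb t}_l+\mb e_2 .\label{eq_y2}
\end{align}
The receiver decodes (\ref{eq_y1}) in $\Lambda_{s_1}$ with the norm given by $\Sig_1'$. Adding $\sum_l\tilde a_l\mb d_l$ to a correct result gives $\mb u_1$. It then decodes (\ref{eq_y2}) in $\Lambda_{s_2}$ with the norm given by $\Sig_2'$. Both sums are correct unless $(\mb c_1,\mb c_2,\mb z)$ lies in the set
\[
 \mathcal E=\{\mb e_1\in\mathcal F(\Lambda_{s_1},\Sig_1')\}\cup
 \{\mb e_2\in\mathcal F(\Lambda_{s_2},\Sig_2')\}.
\]

\emph{Error probability.} Let $\mu$ be the true law of $(\mb c_1,\mb c_2,\mb z)$. Neither $\mu$ nor $\mathcal E$ depends on the messages. Let $\nu$ be the law obtained by replacing the $\mb c_l$ with independent $\mathcal N(\mb 0,\tau\mb I_N)$ vectors. Under $\nu$ we have $\mb e_j\sim\mathcal N(\mb 0,\mb I_n\otimes\Sig_j')$, so part 1) gives $\nu(\mathcal E)\le e^{-\gamma n}$ for some $\gamma>0$ and all large $n$.

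Under $\mu$, the vector $\mb c_l$ is uniform on a set of volume at least $(2\pi e\tau)^{N/2}$, and $\E\|\mb c_l\|^2=\tau N+o(n)$. The Kullback--Leibler divergence therefore satisfies
\begin{align*}
 D(\mu\|\nu)&=\sum_l\left(\log\frac{(2\pi\tau)^{N/2}}{\Vol(\mathcal V_l^C/\beta_l)}
 +\frac{\E\|\mb c_l\|^2}{2\tau}\right)\\
 &\le\sum_l\left(\frac{\E\|\mb c_l\|^2}{2\tau}-\frac N2\right)=o(n).
\end{align*}
The data processing inequality, applied to the indicator of $\mathcal E$, gives $D(\mu\|\nu)\ge\mu(\mathcal E)\log(1/\nu(\mathcal E))-\log2$. Hence
\begin{equation}\label{eq_transfer}
 \mu(\mathcal E)\le\frac{D(\mu\|\nu)+\log2}{\gamma n}\longrightarrow0 .
\end{equation}
Since $\tau$ can be arbitrarily close to $1$, the theorem follows.
\end{IEEEproof}

\begin{remark}
Inequality (\ref{eq_transfer}) takes the place of the covering radius, the density bound and the noisier channel in \cite{Zhang23}. It is applied after the lattices are fixed, so the dependence between the dithers and the decoding lattices needs no separate treatment. The density bound in \cite{Zhang23} yields exponential decay of the error probability, which (\ref{eq_transfer}) does not. The theorem asserts no speed of decay.
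\end{remark}

\section{Case study}\label{sec_case}
Two special cases show how the proof relates to the single-antenna theory. Neither is needed for Theorem~\ref{thm_main}.

\subsection{SIMO MAC}
With a single transmit antenna, $t=1$, the $\Sig_j'$ are scalars and both decoders are Euclidean. For channel vectors $\mb h_l$ and $\mb B_l=\sqrt P$, we have
\[
 \mb M=\tilde a_1^2+\tilde a_2^2+P\|\tilde a_1\mb h_2-\tilde a_2\mb h_1\|^2 .
\]
Each effective noise is a scalar mixture of dithers and white noise, as in \cite{Ordentlich16}. Taking also $r=1$ gives the rates of \cite[Theorem~2]{Zhu17}.

\subsection{Diagonal $2$-by-$2$ MIMO MAC}
Let $\mb H_1\mb B_1=\mb H_2\mb B_2=\operatorname{diag}(g,0)$, $\mb a=\bbeta=(1,1)$ and $\mb b=(1,0)$. Then
\[
 \Sig_1=\operatorname{diag}\left(\frac{2}{1+2g^2},\,2\right),\quad
 r_l(\mb a,\bbeta)=\frac12\log\frac{1+2g^2}{4}.
\]
This rate is unbounded as $g$ grows. The noise power per dimension, $\frac12\operatorname{tr}\Sig_1$, exceeds $\beta_l^2=1$ for every $g$, so a bound based on that power alone gives no positive rate. This is why Lemma~\ref{lem_lattice} is stated for colored noise. The extra generality costs nothing, since the bound (\ref{eq_count}) depends on the ellipsoid only through its volume.

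\section{Conclusion}
We have proved the CFMA rate theorem of \cite{Zhang23} for the two-user Gaussian MIMO MAC, keeping its Voronoi codebooks, dithered encoders and successive lattice decoding. The estimate (\ref{eq_count}) supplies the lattices, the identity (\ref{eq_dets}) supplies the rates, and the inequality (\ref{eq_transfer}) carries the Gaussian error bound over to the actual code.

\end{document}
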